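# Symmetry makes the Sylvester least squares problem with independent random coefficients well conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ and $B$ be independent $n\times n$ matrices with i.i.d. centered entries of unit variance and a finite moment of order greater than four. The condition number of the operator $X\mapsto AX+XB$ diverges with $n$. We prove that its restriction to symmetric matrices has condition number at most $45$ with probability tending to one. For bounded entries, the underlying bound on the smallest singular value fails with exponentially small probability. We apply the result to the multi-step alternating direction method of multipliers (MSADMM) on the Gaussian test problem of Yu, Peng, Tang and Peng, with zero initial matrices and exact subproblem solutions. With probability tending to one, a penalty $\alpha$ of order $n$ gives linear convergence at a rate independent of $n$. Conversely, at least a constant times $\max\{\alpha/n,n/\alpha\}$ iterations are needed to reach a small fixed relative error in the primal-dual state.

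**Keywords:** Sylvester equation; separation; random matrix; condition number; ADMM; penalty parameter

**Mathematics Subject Classification:** 15A24, 60B20, 65F35, 90C25

## 1. Introduction

The Sylvester equation $AX+XB=C$ is governed by the operator $\mathcal SX=AX+XB$. Yu, Peng, Tang and Peng [1] studied the constrained problem

$$\min_{X^T=X,\ L\le X\le U,\ \lambda_{\min}(X)\ge\varepsilon} f(X)=\frac12\|\mathcal SX-C\|^2, \tag{1.1}$$

where the bounds $L,U$ are entrywise. They proposed MSADMM for it and obtained an ergodic $O(1/k)$ rate. On Gaussian data they observed that the penalty $\alpha\approx n$ works well, and they left the choice of $\alpha$ open.

Their reported running times grow roughly like $n^3$, the cost of a single matrix product. This is surprising, because for Gaussian coefficients the spectra of $A$ and $-B$ fill the same disc and $\mathcal S$ is badly conditioned. It suggests a question: *does the constraint $X^T=X$ alone remove the ill conditioning?* To make this precise, put

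$$\operatorname{sep}(\mathcal S)=\min_{X\ne0}\frac{\|\mathcal SX\|}{\|X\|},\qquad \operatorname{sep}_s(\mathcal S)=\min_{X=X^T\ne0}\frac{\|\mathcal SX\|}{\|X\|}.$$

The first quantity is the classical separation of $A$ and $-B$ [2]. For Lyapunov operators with a stable coefficient, Byers and Nash [3] proved that the two quantities are equal, so symmetry gains nothing there. Kressner and Vandereycken [4] recently treated the corresponding question for the largest singular value. Fan and Ma [5] studied a regularized Sylvester least squares problem with Wigner coefficients. Strong convergence theorems for tensor models, such as [6], identify limiting spectra in terms of operators, but do not say whether those spectra avoid zero. We know of no earlier lower bound of order $\sqrt n$ for $\operatorname{sep}_s$.

Linear rates and penalty rules for ADMM with a smooth, strongly convex objective are given in [7,8]. For the splitting of [1], these rates depend on the condition number of $\mathcal S$ on all matrices, so they degenerate as $n$ grows.

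In this paper, we show that for the random coefficients described in the abstract,

$$\operatorname{sep}_s(\mathcal S)\ge\sqrt n/9$$

with probability tending to one, although $\operatorname{sep}(\mathcal S)/\sqrt n\to0$ in probability (Theorems 3.1 and 3.2). For the test problem of [1], we then show that $n$ is the only order of the penalty for which the iteration count, at small fixed relative error in the primal-dual state, stays bounded (Theorems 5.1 and 5.2).

We represent random matrices by creation and annihilation operators acting on functions of low degree. This idea goes back to the Fock space models of free probability. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [9] developed it into a method for norm bounds, and Section 2 is a version of that method for bounded entries. The main new step is the lower bound in Lemma 3.1.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, extended to pairs of matrices, and $\|\cdot\|_2$ is the operator norm. We write $SR^{n\times n}$ for the symmetric matrices, $\Pi$ for the orthogonal projection onto them, $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $\tau(X)=\operatorname{tr}X/n$. We put

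$$H=n^{-1}\Pi\mathcal S^*\mathcal S\big|_{SR^{n\times n}},\qquad \sigma_0=\sqrt{7/528}>1/9.$$

"With high probability" means with probability tending to one as $n\to\infty$. The letter $c$ denotes a positive constant independent of $n$.

## 2. Preliminaries

In this section we make the following assumption.

**(B)** The $2n^2$ entries $x_e$ of $A$ and $B$ are independent, with $\mathbb Ex_e=0$, $\mathbb Ex_e^2=1$ and $|x_e|\le K$.

Let $\mathcal H$ be the Hilbert space of $R^{n\times n}$-valued functions of these entries, with norm $|\psi|=(\mathbb E\|\psi\|^2)^{1/2}$. Let $E_e$ denote averaging over $x_e$, and let $Q_e=1-E_e$. These commuting projections give an orthogonal decomposition $\mathcal H=\bigoplus_S\mathcal H_S$ over sets $S$ of entries, where $Q_e$ acts on $\mathcal H_S$ as $1$ if $e\in S$ and as $0$ otherwise. For $m\ge 0$, let $\mathcal H_m$ be the sum of the spaces $\mathcal H_S$ with $\#S\le m$.

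Define $a_e\psi=x_eE_e\psi$, so that $a_e^*\psi=E_e(x_e\psi)$. Then $a_e^*a_e=E_e$ and $a_ea_e^*\le Q_e$, and operators belonging to different entries commute. With $D_e=Q_e+a_ea_e^*$, we obtain

$$x_e=a_e+a_e^*+Q_ex_eQ_e,\qquad a_e^*a_{e'}=a_{e'}a_e^*+\delta_{ee'}(1-D_e), \tag{2.1}$$

$$0\le D_e\le2Q_e,\qquad \sum_e|a_e^*\psi|^2\le m|\psi|^2\quad(\psi\in\mathcal H_m). \tag{2.2}$$

Set $G_1=A$, $G_2=B^T$, $G_3=A^T$, $G_4=B$. Let $a^i_{pq}$ be the operator $a_e$ belonging to the $(p,q)$ entry of $G_i$, and define

$$(\ell_i\psi)_{ps}=n^{-1/2}\sum_qa^i_{pq}\psi_{qs},\qquad r_i\psi=\big(\ell_i(\psi^T)\big)^T.$$

These operators raise $\#S$ by one. Their adjoints lower it by one and annihilate constants. For odd $i$ and even $j$,

$$\ell_i\text{ and }\ell_i^*\ \text{ commute with }\ r_j\text{ and }r_j^*, \tag{2.3}$$

because they act on different matrix indices and involve different random variables.

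**Lemma 2.1.** *For $m\ge1$ and $\varphi,\psi\in\mathcal H_m$,*

$$\big|\mathbb E\langle\ell_i\varphi,\ell_j\psi\rangle-\delta_{ij}\mathbb E\langle\varphi,\psi\rangle\big|\le\frac{3m}n|\varphi||\psi|,\qquad \sum_{i=1}^4|\ell_i^*\psi|^2\le\Big(1+\frac{12m}n\Big)|\psi|^2.$$

*The same inequalities hold for the $r_i$.*

*Proof.* Let $\varphi_q,\psi_s$ denote rows. Then

$$n\,\mathbb E\langle\ell_i\varphi,\ell_j\psi\rangle=\sum_{p,q,s}\mathbb E\langle\varphi_q,(a^i_{pq})^*a^j_{ps}\psi_s\rangle.$$

Insert the second identity of (2.1). Its first term contributes

$$\sum_{p,q,s}\mathbb E\langle(a^j_{ps})^*\varphi_q,(a^i_{pq})^*\psi_s\rangle,$$

which has modulus at most $m|\varphi||\psi|$ by the Cauchy–Schwarz inequality and (2.2).

If $i=j$, the second term occurs when $q=s$. It contributes $n\mathbb E\langle\varphi,\psi\rangle$ with an error at most $2m|\varphi||\psi|$. If $i\ne j$, it occurs only when $G_j=G_i^T$ and $p=q=s$, and its contribution has modulus at most $|\varphi||\psi|$. This proves the first inequality.

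It follows that the row operator $(\ell_1,\dots,\ell_4)$ has squared norm at most $1+12m/n$ on $\mathcal H_m^4$. Taking adjoints gives the second inequality, and transposition gives the statements for the $r_i$. □

**Lemma 2.2.** *For $\psi\in\mathcal H_m$,*

$$\big|n^{-1/2}\mathcal S\psi-(\ell_1+r_2+\ell_3^*+r_4^*)\psi\big|\le2K\sqrt{m/n}\,|\psi|.$$

*Proof.* Decompose every entry of $A$ and $B$ by (2.1). The terms $a_e$ and $a_e^*$ give the four displayed operators. The remainder preserves each $\mathcal H_S$. On that space it equals $\psi\mapsto n^{-1/2}(A_S\psi+\psi B_S)$ followed by projection onto $\mathcal H_S$, where $A_S,B_S$ retain only the entries in $S$. Finally, $\|A_S\|,\|B_S\|\le K\sqrt m$. □

We shall also use the Gaussian Poincaré inequality [10]: a $b$-Lipschitz function of independent standard Gaussian variables has variance at most $b^2$.

## 3. The symmetric separation

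In this section we first bound $\mathcal S$ from below on symmetric functions of low degree, and then pass to individual matrices.

**Lemma 3.1.** *Assume (B). Let $m\ge1$ and $\eta=K\sqrt{m/n}\le1$. Every $\psi\in\mathcal H_m$ with $\psi^T=\psi$ satisfies*

$$\max\Big\{\sigma_0|\psi|,\ \frac{\|\mathbb E\psi\|}{\sqrt3}\Big\}-O(\eta)|\psi|\ \le\ \frac{|\mathcal S\psi|}{\sqrt n}\ \le\ (4+O(\eta))|\psi|,$$

*with absolute implied constants.*

*Proof.* The upper bound follows from Lemmas 2.1 and 2.2. For the lower bound, normalize $|\psi|=1$ and put $\theta=m/n\le\eta^2$. By Lemma 2.2 it suffices to estimate

$$y=\ell_1\psi+r_2\psi+d+d',\qquad d=\ell_3^*\psi,\quad d'=r_4^*\psi.$$

Let $P=\ell_1\ell_1^*$ and $P'=r_2r_2^*$. They commute by (2.3). By Lemma 2.1, on $\mathcal H_{m+1}$ their spectra lie in $[0,1+O(\theta)]$, and $P^2-P$ and $P'^2-P'$ have norm $O(\theta)$. We retain the part of $y$ selected by exactly one of these approximate projections. To this end, put

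$$F=\ell_1^*(1-P'),\qquad F'=r_2^*(1-P).$$

Since $a(1-b)^2+b(1-a)^2\le1$ on $[0,1]^2$, we have on $\mathcal H_{m+1}$

$$F^*F+F'^*F'=P(1-P')^2+P'(1-P)^2\le1+O(\theta).$$

By (2.3) and Lemma 2.1, $F\ell_1\psi=(1-P')\psi+O(\theta)$ and $Fr_2\psi=O(\theta)$. The analogous identities hold for $F'$. Thus

$$(Fy,F'y)=\big((1-P')\psi,(1-P)\psi\big)+(Fd,F'd')+(Fd',F'd)+O(\theta).$$

Denote the squared norms of the three pairs on the right by $w,s,t$. Then

$$|y|\ge\sqrt w-\sqrt s-\sqrt t-O(\theta). \tag{3.1}$$

The symmetry of $\psi$ is used only through the identities

$$p_i:=|\ell_i^*\psi|^2=|r_i^*\psi|^2,\qquad i=1,\dots,4.$$

Put also $p_0=\|\mathbb E\psi\|^2$ and $q=|r_2^*d|^2+|\ell_1^*d'|^2$. The scalar relations from here through (3.2) hold up to additive errors $O(\theta)$.

Lemma 2.1, applied to $\psi-\mathbb E\psi$, gives $p_0+p_1+\dots+p_4\le1$. Moreover, $w=2-p_1-p_2$. Next,

$$|Fd|^2\le|(1-P')d|^2=p_3-|r_2^*d|^2,\qquad |Fd'|^2=|(1-P')\ell_1^*d'|^2\le|\ell_1^*d'|^2.$$

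Adding the corresponding bounds for $F'$ gives $s\le p_3+p_4-q$ and $t\le q$. By (2.3), $r_2^*d=\ell_3^*r_2^*\psi$ and $\ell_1^*d'=r_4^*\ell_1^*\psi$, so $q\le p_1+p_2$. Consequently,

$$s+2t\le1-p_0,\qquad w\ge1+p_0+s+t.$$

These inequalities imply both

$$w\ge\tfrac16+\tfrac{11}6s+\tfrac83t\qquad\text{and}\qquad w\ge2p_0+2s+3t. \tag{3.2}$$

Now $6\sigma_0^2+\frac6{11}+\frac38=1$ and $\frac16+\frac12+\frac13=1$. Applying the Cauchy–Schwarz inequality to each part of (3.2) gives

$$\max\{\sigma_0,\sqrt{p_0/3}\}+\sqrt s+\sqrt t\le\sqrt w+O(\sqrt\theta).$$

Together with (3.1), this proves the lemma. □

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, under (B), for all $n$ and $0<\delta<\sigma_0$,*

$$\mathbb P\big\{\operatorname{sep}_s(\mathcal S)\le(\sigma_0-\delta)\sqrt n\big\}\le3n^2\exp(-c\delta^3n/K^2).$$

*Proof.* Regard $H$ as a multiplication operator on symmetric-valued functions, and let $H_m$ be its compression to the symmetric-valued part of $\mathcal H_m$. Since $H$ is quadratic in the entries, it raises degrees by at most two. Hence

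$$H^jX=H_m^jX\qquad\text{for constant }X\in SR^{n\times n}\text{ and }2j\le m. \tag{3.3}$$

Take $k=\lfloor c_1\delta^2n/K^2\rfloor$ and $m=2k$, where $c_1$ is a small absolute constant. If $k=0$, the assertion is trivial for $c\le c_1$. Otherwise, Lemma 3.1 places the spectrum of $H_m$ in $[(\sigma_0-\delta/2)^2,25]$. Summing over an orthonormal basis $\{X_j\}$ of $SR^{n\times n}$ and using (3.3), we get

$$\mathbb E\operatorname{tr}(25-H)^{2k}=\sum_j|(25-H_m)^kX_j|^2\le n^2\big(25-(\sigma_0-\delta/2)^2\big)^{2k}.$$

The trace is nonnegative, and on the event in the theorem it is at least $(25-(\sigma_0-\delta)^2)^{2k}$. Also,

$$(\sigma_0-\delta/2)^2-(\sigma_0-\delta)^2\ge\delta\sigma_0/4.$$

By Markov's inequality, the probability is at most $n^2(1-\delta\sigma_0/100)^{2k}$. Since $2k\ge c_1\delta^2n/K^2$, the result follows. □

**Remark 3.1.** The order $\sqrt n$ is optimal, as $X=I$ shows. For fixed $K$ and $\delta$, so is the order $n$ of the exponent. Indeed, for random signs, the vector $v=(1,-1,0,\dots,0)^T$ satisfies $Av=B^Tv=0$ with probability $4^{-n}$, and then $\mathcal S(vv^T)=0$. The proof of Theorem 3.1 also applies without change to skew-symmetric matrices.

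**Theorem 3.2.** *Let the entries of $A$ and $B$ be independent copies of a fixed random variable with mean zero, variance one and a finite moment of order greater than four. Then $\operatorname{sep}(\mathcal S)/\sqrt n\to0$ in probability, whereas with high probability*

$$\operatorname{sep}_s(\mathcal S)\ge\sqrt n/9,\qquad \|\mathcal S\|_2\le5\sqrt n. \tag{3.4}$$

*When (3.4) holds, every feasible problem (1.1) has a unique solution $X(C)$, and*

$$\|X(C)-X(C')\|\le9\|C-C'\|/\sqrt n.$$

*Proof.* Take $K=n^{1/2-\beta}$, with $\beta\in(0,1/6)$ so small that, with high probability, all entries have modulus at most $K$. Conditionally on this event, the entries are i.i.d. with mean $\mu=O(K^{-3})$ and variance $1+o(1)$. Removing the mean changes $\mathcal S$ by at most $2n|\mu|=o(1)$ in operator norm. The standardized entries satisfy (B) with bound $2K$. Since $\sigma_0>1/9$, Theorem 3.1 gives the first inequality of (3.4). The second follows because $\|A\|_2/\sqrt n$ and $\|B\|_2/\sqrt n$ tend to $2$ [11].

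By the circular law [12], the empirical eigenvalue distributions of $A/\sqrt n$ and $B/\sqrt n$ tend to the uniform law on the unit disc. Thus each of $A,B$ has an eigenvalue of modulus $o(\sqrt n)$. Their sum is an eigenvalue of $\mathcal S$, and its modulus bounds $\operatorname{sep}(\mathcal S)$.

Finally, $\mathcal SX(C)$ is the projection of $C$ onto the image of the feasible set. This image is closed and convex, so the projection is nonexpansive. Applying (3.4) gives the last assertion. □

The next bound will keep the solution away from the entrywise constraints.

**Lemma 3.2.** *Let $A,B$ be independent standard Gaussian matrices. With high probability, $|\operatorname{tr}X|\le\sqrt6\,\|\mathcal SX\|$ for all $X\in SR^{n\times n}$.*

*Proof.* Put $X_0=I/\sqrt n$. The claim is that $\langle X_0,H^{-1}X_0\rangle\le6$. Define

$$g(A,B)=\min\big\{\|\mathcal SX\|/\sqrt n:\ X=X^T,\ \langle X_0,X\rangle=1,\ \|X\|\le45\big\}.$$

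Under (3.4), comparison with $X_0$ shows that the last constraint is redundant. In that case $g=\langle X_0,H^{-1}X_0\rangle^{-1/2}$.

First consider the truncated and standardized entries from the preceding proof. Fix a polynomial $\pi$, nonnegative on $R$, with $|\pi(x)-1/x|\le0.1$ on $[1/81,25]$. The square of a good polynomial approximation to $x^{-1/2}$ will do. Let $m=2\deg\pi$, so that $\eta\to0$. For large $n$, the spectrum of $H_m$ lies in $[1/81,25]$. For $\psi=H_m^{-1}X_0$, Lemma 3.1 gives

$$\mathbb E\langle X_0,\psi\rangle\le\|\mathbb E\psi\|\le(\sqrt3+o(1))\big(\mathbb E\langle\psi,H_m\psi\rangle\big)^{1/2}=(\sqrt3+o(1))\big(\mathbb E\langle X_0,\psi\rangle\big)^{1/2}.$$

By (3.3), it follows that $\mathbb E\langle X_0,\pi(H)X_0\rangle\le3.1+o(1)$. Markov's inequality at the level $3.9$, together with (3.4), shows that $g\ge1/2$ with probability at least $1/5-o(1)$.

Undoing the truncation, for Gaussian entries we have $g\ge1/2-o(1)$ with probability at least $1/6$. The function $g$ is $90/\sqrt n$-Lipschitz, so its variance tends to zero. Hence $g\ge1/\sqrt6$ with high probability. □

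## 4. MSADMM as a fixed point iteration

From now on we consider the test problem of [1].

**(G)** The matrices $A,B,C$ are independent standard Gaussian matrices, $\varepsilon=0.1$, and $L_{ij}=-1$, $U_{ij}=3$ for all $i,j$.

Let $\Omega_1=\{X:L\le X\le U\}$ and $\Omega_2=\{X\in SR^{n\times n}:\lambda_{\min}(X)\ge\varepsilon\}$.

**Algorithm 4.1.** *MSADMM [1] with penalty $\alpha>0$ and correction factor $\gamma\in(0,2)$.*

**Step 1.** Set $Y_0=Z_0=M_0=N_0=0$ and $k=0$.

**Step 2.** Compute

$$\begin{aligned}
\tilde X_k&=\arg\min_{X\in R^{n\times n}}\Big\{f(X)+\tfrac\alpha2\|X-Y_k-M_k/\alpha\|^2+\tfrac\alpha2\|X-Z_k-N_k/\alpha\|^2\Big\},\\
\tilde M_k&=M_k-\alpha(\tilde X_k-Y_k),\qquad \tilde Y_k=P_{\Omega_1}(\tilde X_k-\tilde M_k/\alpha),\\
\tilde N_k&=N_k-\alpha(\tilde X_k-Z_k),\qquad \tilde Z_k=P_{\Omega_2}(\tilde X_k-\tilde N_k/\alpha).
\end{aligned}$$

**Step 3.** Set $Y_{k+1}=(1-\gamma)Y_k+\gamma\tilde Y_k$, and update $Z,M,N$ in the same way.

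**Step 4.** Stop if $(Y,Z,M,N)$ has changed by less than $\varepsilon_{out}$ in norm. Otherwise increase $k$ and return to Step 2.

Error bounds below refer to the infinite sequence obtained by ignoring the stopping test.

The method is a relaxed Douglas–Rachford iteration (see [13,14]) for the *primal-dual state*

$$u_k=(Y_k+M_k/\alpha,\ Z_k+N_k/\alpha).$$

To see this, for a pair $u=(u',u'')$ define $J=J(u)$ by $\nabla f(J)=\alpha(u'+u''-2J)$. For a closed convex set $\Omega$, put

$$T_\Omega u=u+\gamma\big(P_\Omega(2J-u')-J,\ P_{\Omega_2}(2J-u'')-J\big).$$

Substitution gives $\tilde X_k=J(u_k)$ and $u_{k+1}=T_{\Omega_1}u_k$. We use the standard descent inequality in the following form.

**Lemma 4.1.** *Suppose that $h=(h',h'')$ and $x,y,z$ satisfy $\langle y,2x-h'-y\rangle\ge0$ and $\langle z,2x-h''-z\rangle\ge0$. With $\Delta=(y-x,z-x)$,*

$$\|h+\gamma\Delta\|^2\le\|h\|^2-\gamma(2-\gamma)\|\Delta\|^2-2\gamma\langle x,h'+h''-2x\rangle. \tag{4.1}$$

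*Moreover, every $T_\Omega$ is nonexpansive.*

*Proof.* Adding the hypotheses gives $\langle h+\Delta,\Delta\rangle\le-\langle x,h'+h''-2x\rangle$. Expanding the square yields (4.1).

Now let $h$ be the difference of two states, and let $x,y,z$ be the corresponding differences of $J$ and of the two projections. The hypotheses hold because projections are firmly nonexpansive, and

$$h'+h''-2x=\mathcal S^*\mathcal Sx/\alpha. \tag{4.2}$$

Thus the last inner product in (4.1) is nonnegative. □

Let $\mathcal E$ be the event on which (3.4) and the conclusion of Lemma 3.2 hold and $\|C-\varepsilon(A+B)\|\le1.02n$. It has high probability, and it is invariant under simultaneous orthogonal conjugation of $A,B,C$. On $\mathcal E$, define

$$X^*=\arg\min_{\Omega_2}f,\qquad N^*=\nabla f(X^*),\qquad u^*=(X^*,X^*+N^*/\alpha).$$

Then $J(u^*)=X^*$, and $T_\Omega u^*=u^*$ whenever $X^*\in\Omega$.

The matrix $\mathcal S(X^*-\varepsilon I)$ is the projection of $C-\varepsilon(A+B)$ onto a closed convex cone. Hence both it and the residual have norm at most $1.02n$. Since $1.02\sqrt6<2.5$, on $\mathcal E$ we have

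$$\|X^*\|=O(\sqrt n),\qquad \|N^*\|=O(n^{3/2}),\qquad 0.1\le\tau(X^*)\le2.6. \tag{4.3}$$

## 5. Convergence analysis

In this section we prove upper and lower bounds for the number of iterations. We begin with two lemmas.

**Lemma 5.1.** *Let $W$ be a random matrix whose law is invariant under orthogonal conjugation, with $\operatorname{tr}W=0$ and $\|W\|\le b\sqrt n$. Then $\mathbb EW_{ij}^8=O(b^8n^{-4})$ for all $i,j$.*

*Proof.* A diagonal entry has the law of $g^TWg/\|g\|^2$, where $g$ is an independent standard Gaussian vector. Given $W$, the numerator is a centered Gaussian quadratic form, so its eighth moment is $O(\|W\|^8)$. The length and direction of $g$ are independent, and $\mathbb E\|g\|^{16}\ge n^8$. This proves the diagonal case.

An off-diagonal entry has the law of $o_1^TWo_2$ for a uniformly random orthonormal pair. Averaging first over $o_2$ and then over $o_1$ bounds its conditional eighth moment by $O(n^{-8}\|W\|^8)$. □

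Apply the lemma to the traceless part of $X^*$, taken to be zero outside $\mathcal E$. By Markov's inequality and a union bound, with high probability all its entries have modulus at most $0.1$. Then (4.3) gives

$$\{X:\|X-X^*\|\le0.3\}\subset\Omega_1. \tag{5.1}$$

In particular, $X^*$ is then the solution of (1.1), and the multipliers are $M=0$ and $N=N^*$.

In Lemma 5.2 and Theorem 5.1, we fix $\gamma\in(0,2)$ and $\Theta\ge1$ and assume $n/\Theta\le\alpha\le\Theta n$. Constants there may depend on $\gamma$ and $\Theta$.

**Lemma 5.2.** *Assume $\mathcal E$, and let $\Omega$ be a closed convex set containing $X^*$. For a state $u$, put $h=u-u^*$ and $v=2J(u)-u'-X^*$. Then $\|J(u)-X^*\|\le\|h\|$ and $\|v\|\le\|h\|$. If*

$$\|P_\Omega(X^*+v)-X^*\|\ge\beta\|v\|$$

*for some $\beta\in(0,1]$, then $\|T_\Omega u-u^*\|^2\le(1-c\beta^2)\|h\|^2$.*

*Proof.* Use the notation in the proof of Lemma 4.1 for the states $u$ and $u^*$, so that $v=2x-h'$. By (4.2), $\|x\|\le\|h\|$ and

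$$\|2x-h'\|^2+\|2x-h''\|^2=\|h\|^2-4\|\mathcal Sx\|^2/\alpha\le\|h\|^2.$$

Put $\xi=\|\Delta\|+\|\mathcal Sx\|/\sqrt n$. By (4.1) and (4.2), the step decreases $\|h\|^2$ by at least $c\xi^2$.

The matrix $z$ is symmetric, so (3.4) gives

$$\|z\|\le9\|\mathcal Sz\|/\sqrt n\le45\xi.$$

Thus $\|x\|,\|y\|=O(\xi)$, and the hypothesis gives $\|v\|=O(\xi/\beta)$. From $h'=2x-v$ and (4.2), we conclude that $\|h\|=O(\xi/\beta)$. □

**Theorem 5.1.** *Assume (G), and let $\alpha\in[n/\Theta,\Theta n]$ be deterministic. There are $b>0$ and $\rho\in(0,1)$, depending only on $\gamma$ and $\Theta$, such that with high probability*

$$\|\tilde X_k-X^*\|\le\|u_k-u^*\|\le b\rho^k\|X^*\|\qquad\text{for all }k\ge0.$$

*On the same event, for $\varepsilon_{out}\le1$, Algorithm 4.1 stops after $O(\log(n/\varepsilon_{out}))$ iterations.*

*Proof.* The box $\Omega_1$ is not invariant under orthogonal conjugation. We first replace it by the invariant slab $\Omega_0=\{X:-1\le\tau(X)\le3\}$. Let $\hat u_0=0$ and $\hat u_{k+1}=T_{\Omega_0}\hat u_k$.

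On $\mathcal E$ we have $\|\hat u_k-u^*\|\le\|u^*\|=O(\sqrt n)$. Hence the matrices $v$ of Lemma 5.2 satisfy $|\tau(v)|=O(1)$ along this sequence. Projection onto $\Omega_0$ preserves the traceless part and clips $\tau$ to $[-1,3]$. By (4.3), $\tau(X^*)$ is at least $0.4$ from the endpoints. So Lemma 5.2 applies with a constant $\beta$, and

$$\|\hat u_k-u^*\|=O(\rho_0^k\sqrt n)$$

for a constant $\rho_0<1$.

Next we compare the two iterations. Write

$$V_k=2J(\hat u_k)-\hat u_k'=t_kI+W_k,\qquad \operatorname{tr}W_k=0,$$

and set $W_k=0$ outside $\mathcal E$. Since $\|V_k-X^*\|=O(\rho_0^k\sqrt n)$, there is a constant $k_0$ such that $t_k\in[0,2.7]$ for $k\ge k_0$. Lemma 5.1 applies to every $W_k$. Thus, with probability $1-O(1/n)$, all entries of $W_0,\dots,W_n$ have modulus at most $0.1$.

In that case $P_{\Omega_1}V_k=P_{\Omega_0}V_k=V_k$ for $k_0\le k\le n$. For $k<k_0$, the two projections agree off the diagonal, and their $i$th diagonal entries differ by at most $|(W_k)_{ii}|$. Since $T_{\Omega_1}$ is nonexpansive,

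$$\|u_k-\hat u_k\|\le R:=2\sum_{j<k_0}\Big(\sum_i(W_j)_{ii}^2\Big)^{1/2}\qquad(k\le n).$$

Lemma 5.1 gives $\mathbb ER=O(1)$. Therefore, with high probability,

$$\|u_k-u^*\|\le O(\rho_0^k\sqrt n)+\sqrt{\log n}\qquad(k\le n). \tag{5.2}$$

In particular, the squared error is at most $4\log n$ after $O(\log n)$ steps.

It remains to treat the later iterates. By (5.1),

$$\|P_{\Omega_1}(X^*+v)-X^*\|\ge\min\{\|v\|,0.3\}.$$

By Lemma 5.2 with $\beta=\min\{1,0.3/\|h\|\}$, each step decreases $\|h\|^2$ by at least $c\min\{\|h\|^2,0.09\}$. So the error is at most $0.3$ at a deterministic index $k_1=O(\log n)$, and thereafter it contracts by the factor $\sqrt{1-c}$.

Choose a constant $\rho<1$ with $\rho\ge\max\{\rho_0,\sqrt{1-c}\}$ and $\rho^{k_1}\ge n^{-1/4}$. Using (5.2) for $k\le k_1$ and the contraction for $k>k_1$, we get $\|u_k-u^*\|=O(\rho^k\sqrt n)$ for all $k$. Since $\|X^*\|\ge0.1\sqrt n$, the first assertion follows.

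Finally, $(\tilde Y_k,\tilde Z_k,\tilde M_k,\tilde N_k)$ is within $O(n^{3/2}\rho^k)$ of $(X^*,X^*,0,N^*)$. Because $|1-\gamma|<1$, Step 3 gives the same estimate for $(Y_k,Z_k,M_k,N_k)$, with a possibly larger constant $\rho<1$. This proves the stopping bound. □

**Theorem 5.2.** *Assume (G). There is an absolute constant $c_0>0$ such that, with high probability, for all $\alpha>0$ and $\gamma\in(0,2)$,*

$$\|u_k-u^*\|\ge c_0\|u^*\|\qquad\text{whenever }k\le c_0\max\{\alpha/n,\ n/\alpha\}.$$

*Proof.* We first show that, with high probability,

$$\|N^*\|\ge cn^{3/2},\qquad \min_{0\le t\le0.2}\|X^*-tI\|\ge\sqrt n/250. \tag{5.3}$$

Let $W_\pm$ denote the positive and negative spectral parts of a symmetric matrix $W$. Let $\Phi:R^{n\times n}\to SR^{n\times n}$ be a linear map depending only on $A,B$, with Hilbert–Schmidt norm $\|\Phi\|_{HS}$. Given $A,B$, the two variables $\|(\Phi C)_\pm\|$ have the same law, their squares have total mean $\|\Phi\|_{HS}^2$, and each has variance at most $\|\Phi\|_2^2$. Thus each equals $\|\Phi\|_{HS}/\sqrt2$ up to an error of order $\|\Phi\|_2$ in probability.

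Take first $\Phi=(nH)^{-1}\Pi\mathcal S^*$. On the event (3.4), its $n(n+1)/2$ singular values lie in $[1/(5\sqrt n),9/\sqrt n]$. Since $X^*$ is positive definite, with high probability

$$\|X^*-\Phi C\|\ge\|(\Phi C)_-\|\ge c\sqrt n.$$

The identity $\Pi N^*=nH(X^*-\Phi C)$ now gives the first bound in (5.3).

Take next $\Phi=\Pi\mathcal S^*$ and $W=\Phi C$. Here

$$\|\Phi\|_{HS}^2=\tfrac{n+1}2(\|A\|^2+\|B\|^2)+\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}(AB)=(1+o(1))n^3$$

in probability. Hence $\|W_+\|\ge0.7n^{3/2}$ with high probability. Optimality of $X^*$ gives $\langle N^*,W_+\rangle\ge0$, that is, $\|W_+\|^2\le\langle\mathcal S^*\mathcal SX^*,W_+\rangle$. The standard limits of normalized traces of Gaussian matrices give

$$\|\mathcal S^*\mathcal SI\|^2=\|A^TA+BB^T+A^TB+AB^T\|^2=(8+o(1))n^3$$

in probability. For $0\le t\le0.2$ we therefore have

$$0.7n^{3/2}\le\|\mathcal S^*\mathcal SX^*\|\le0.6n^{3/2}+25n\|X^*-tI\|,$$

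which completes the proof of (5.3).

The rest of the argument is deterministic, with absolute implied constants. Put $\omega=\max\{\alpha/n,n/\alpha\}$ and $u^\circ=(\varepsilon I,\varepsilon I)$. The case $k=0$ is trivial, so assume $1\le k\le c_0\omega$.

*Case 1: $\alpha=n/\omega$.* Apply (4.1) with $h=u_j-u^\circ$ and

$$x=\tilde X_j-\varepsilon I,\qquad y=\tilde Y_j-\varepsilon I,\qquad z=\tilde Z_j-\varepsilon I.$$

The hypotheses hold because $\varepsilon I\in\Omega_1\cap\Omega_2$. By convexity,

$$\alpha\langle x,h'+h''-2x\rangle=\langle x,\nabla f(\tilde X_j)\rangle\ge-f(\varepsilon I)\ge-n^2.$$

Summing over $j<k$ gives $\|u_k-u^\circ\|^2\le\|u^\circ\|^2+4k\omega n$. Hence $\|u_k\|=O(\sqrt{c_0}\,\omega\sqrt n)$. On the other hand, (5.3) gives

$$\|u^*\|\ge\|N^*\|/(\sqrt2\alpha)\ge c\,\omega\sqrt n.$$

For small $c_0$, we obtain $\|u_k\|\le\|u^*\|/2$, as required.

*Case 2: $\alpha=\omega n$.* Let $w_j$ be the states of the algorithm with $f$ replaced by $0$. They are pairs of multiples of $I$. This iteration is nonexpansive and fixes $u^\circ$, so $\|w_j-u^\circ\|\le\|u^\circ\|$. Consequently, $(w_j'+w_j'')/2=t_jI$ with $0\le t_j\le0.2$.

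For $f=0$, the value of $J$ at $w_j$ is $t_jI$. For the actual $f$,

$$(2\alpha+\mathcal S^*\mathcal S)(J(w_j)-t_jI)=-\nabla f(t_jI).$$

The right side has norm $O(n^{3/2})$, so $\|T_{\Omega_1}w_j-w_{j+1}\|=O(\sqrt n/\omega)$. By nonexpansiveness, $\|u_k-w_k\|=O(c_0\sqrt n)$. Meanwhile, (4.3) and (5.3) give

$$\|w_k-u^*\|\ge\|t_kI-X^*-N^*/(2\alpha)\|\ge\sqrt n/250-O(c_0\sqrt n).$$

Since $\|u^*\|=O(\sqrt n)$, a small $c_0$ completes the proof. □

**Remark 5.1.** If (3.4) holds and $\alpha\ge n/\Theta$, the linear system for $\tilde X_k$ has condition number at most $1+25\Theta/2$. Thus the inner problems are also uniformly well conditioned.

## 6. Conclusions

For independent random coefficients as in Theorem 3.2, the symmetry constraint turns a Sylvester operator with diverging condition number into one with condition number at most $45$, with high probability. On the Gaussian test problem (G), this gives a dimension-independent linear rate for MSADMM when $\alpha$ is of order $n$ (Theorem 5.1). No other order gives such a rate for the primal-dual state (Theorem 5.2). This justifies the empirical rule of [1] up to a constant factor.

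We do not claim that $\sigma_0$ is sharp. The best asymptotic constant for $\operatorname{sep}_s(\mathcal S)/\sqrt n$, the best ratio $\alpha/n$, and the rate when entrywise bounds are active at the solution are not determined here.
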